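# Randomization Is Worth Exactly One Layer in Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, every probabilistic classifier is matched in adversarial risk by a deterministic one. The deterministic classifier may, however, lie outside the architecture from which the probabilistic one was built. We determine the worst-case size of this complexity gap for ReLU networks of every depth $L$. First, for every $\ell_p$ attack, we construct a task on which a randomized ensemble of polynomially wide networks with $L$ hidden layers has adversarial risk near $0$. On the same task, every deterministic network with $L$ hidden layers has risk at least about $1/2$ unless it is exponentially wide, whatever its weights. Second, one additional layer always removes the randomness at polynomial cost. Finally, we characterize the case of data in the unit cube, bounded-precision weights and $p<\infty$. There, randomization can be removed at depth $L$ at quasi-polynomial cost if and only if depth $L$ approximates depth $L+1$ at quasi-polynomial cost. Otherwise its advantage is as large as possible.

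## 1 Introduction

Small input perturbations can change the predictions of a neural network, and drawing the network at random at inference time is a common defense. Game-theoretic analyses support this idea [1, 2], and Dbouk and Shanbhag [3] bound the gain of a finite randomized ensemble over its members. Gnecco Heredia et al. [4] identify the source of the gain as the *matching penny gap*: the members can each be fooled, but by different perturbations.

Other results point in the opposite direction. The same paper [4] shows that thresholding a probabilistic binary classifier gives a deterministic one that is at least as robust. Over all measurable classifiers, randomization therefore helps only with $K\ge3$ classes, where the largest gain on discrete distributions is $1/2-1/K$ [5, 6].

What does this mean for someone who has fixed an architecture? The thresholded classifier need not belong to it. Gnecco Heredia et al. point out that results for unrestricted classifiers do not cover networks with a given number of layers, and they ask how much more complex the threshold hypothesis set is than the base set. We answer this question for ReLU networks, with the following contributions.

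- **From deterministic to probabilistic networks:** At every depth and for every $p\in[1,\infty]$, choosing the output neuron at random can reduce the adversarial risk from about $1/2$ to about $0$. The deterministic competitor may have exponential width and arbitrary real weights. The result is unconditional, but the data have exponentially large diameter. See Section 3.
- **From probabilistic to deterministic networks:** One more layer and a polynomial increase in width always suffice to match a mixture. See Section 4.
- **Depths at which randomization does not help:** For data in the unit cube, *any* sufficiently strong separation between depths $L+1$ and $L$ can be converted into a maximal advantage for randomization at depth $L$. Conversely, without such a separation there is no advantage. See Section 5.

Depth separation has a large literature. Separations between one and two hidden layers are known at polynomial scale [7, 8], while deeper ones meet barriers from circuit complexity [9]. Safran [10] recently proved an exponential hierarchy between all adjacent depths for $L_2$ approximation with unrestricted weights. That result prompted our Section 3, and we claim no novelty for the idea of linearizing a competitor layer by layer on widely spread data. These works compare different depths. Our two classifiers have the same depth, and without an attacker a small network of that depth solves the task. Nakkiran [11] gave earlier examples where robustness requires greater capacity, without a comparison to mixtures.

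**Notation:** We write $t_+=\max\{t,0\}$, and $\mathbb 1\{\cdot\}$ for an indicator. The logarithm $\log$ is in base 2. A function is *within $\delta$* of another on a set if they differ by at most $\delta$ everywhere on it.

## 2 Preliminaries

### 2.1 Adversarially Robust Classification

Let $\rho$ be a distribution on $\mathbb R^d\times\{0,1\}$. A probabilistic classifier is a Borel map $\mathbf h:\mathbb R^d\to[0,1]$ giving the probability of predicting $1$. Its adversarial risk is

$$\mathcal R_\epsilon(\mathbf h)=\mathbb E_{(x,y)\sim\rho}\ \sup_{\|x'-x\|_p\le\epsilon}|\mathbf h(x')-y|.$$

Deterministic classifiers are those with values in $\{0,1\}$. The attacker knows the classifier and has unlimited computation, but does not see the random draw.

A distribution $\mu$ on a base hypothesis set defines the *mixture* $\mathbf h_\mu=\mathbb E_{h\sim\mu}h$. A finitely supported mixture is a *randomized ensemble classifier* (REC). We use the following result.

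**Theorem 2.1** ([4, Section 4]). *Every probabilistic binary classifier satisfies $\mathcal R_\epsilon(\mathbf h)\ge\int_0^1\mathcal R_\epsilon(\mathbb 1\{\mathbf h>t\})\,dt$.*

**Definition 2.2** (Separation). Let $0<\eta<1/4$. A distribution *$\eta$-separates* $\mathbf h$ from a family $\mathcal H$ at budget $\epsilon$ if

$$\mathcal R_{\epsilon/\eta}(\mathbf h)\le\eta\qquad\text{and}\qquad \mathcal R_\epsilon(h)\ge\tfrac12-\eta\quad\text{for all }h\in\mathcal H.$$

Some constant classifier has risk at most $1/2$, so as $\eta\to0$ this is the largest possible advantage. Note also that the mixture faces the stronger attacker.

### 2.2 Base Hypothesis Sets of ReLU Networks

A network of *depth* $L$ has $L$ hidden ReLU layers and an affine output. Its *width* is the size of its largest hidden layer. A scalar network $F$ defines the classifier $\mathbb 1\{F>0\}$. We use three families.

- $\mathcal H^{\mathbb R}_L(W)$ contains the classifiers of depth $L$ and width at most $W$, with arbitrary real weights.
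- $\mathcal N_L(S)$ contains the scalar networks of depth $L$ whose input dimension, width, and absolute values of weights and biases are all at most $S$.
- $\mathcal H^{\mathbb Z}_L(S)$ contains the classifiers given by networks in $\mathcal N_L(S)$ with integer weights and biases.

By positive homogeneity, for fixed $L$ the last family includes fixed-point networks with $O(\log S)$ bits per weight, up to a polynomial change in $S$.

## 3 From Deterministic to Probabilistic Networks

**Theorem 3.1.** *For every $\eta\in(0,1/4)$ there is an integer $m$ such that the following holds for all $L,n\ge1$ and $p\in[1,\infty]$. Put $d=Ln+m$. There is a compactly supported distribution on $\mathbb R^d\times\{0,1\}$ that $\eta$-separates a REC of $m$ classifiers in $\mathcal H^{\mathbb R}_L(O(d^4))$ from*

$$\mathcal H^{\mathbb R}_L\Big(\frac{\eta\,2^n}{2dL}\Big)$$

*at budget $\epsilon=\eta/(4n)$. The members of the REC share all their hidden layers.*

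We first build a matching penny configuration for affine classifiers. We then hide it under $L$ additive masks. A small network can remove one mask per layer, while a wide competitor is affine near most of the masked copies.

**Lemma 3.2.** *For every $\eta\in(0,1/4)$ there is $m$ such that, for every $p\in[1,\infty]$, some distribution on $\mathbb R^m\times\{0,1\}$ has the following properties. Its support is bounded in terms of $\eta$. A REC of $m$ linear classifiers has $\mathcal R_{1/\eta}\le\eta$. Every affine classifier has $\mathcal R_1\ge(1-\eta)/2$.*

*Proof.* Set $r=\lceil(2/\eta)\ln(2/\eta)\rceil$ and $\gamma=1/(r+1)$. Let $m\ge2/(\eta^3\gamma^2)$ be a power of two, and put $R=2m^2/\eta$.

Let $B_p$ denote the unit $\ell_p$ ball. There is an invertible linear map $U$ with $B_1\subseteq UB_p\subseteq B_2$. For $p\le2$ take the identity. For $p>2$ take $m^{1/p-1}$ times a Hadamard matrix; then $\|Uv\|_2\le\|v\|_p$ and $\|U^{-1}e_i\|_p=1$. We describe everything in the coordinates $z=Ux$.

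Draw $y$ uniformly and set $z_i=(2y-1)\gamma+\xi_i$. The $\xi_i$ are independent of each other and of $y$. Each is uniform on $[-R,R]$ with probability $\eta/2$, and zero otherwise.

The REC chooses $i$ uniformly and predicts $\mathbb 1\{z_i>0\}$. An attack of budget $1/\eta$ moves at most $1/(\eta\gamma)^2\le\eta m/2$ coordinates by $\gamma$ or more. Every other member with $\xi_i=0$ is correct. The risk is thus at most $\eta$.

Now consider $\mathbb 1\{a\cdot z+b>0\}$. The case $a=0$ is trivial, so normalize $\|a\|_\infty=1$. Put $X=a\cdot\xi+b$ and $t=\gamma\sum_i a_i$. The attacker can add any $\pm e_i$, so the robust accuracy is at most

$$\tfrac12\mathbb P(X>1-t)+\tfrac12\mathbb P(X\le t-1)\le\tfrac12+\tfrac12\mathbb P(1-t<X\le t-1).$$

The last probability vanishes if $t\le1$. Otherwise $\|a\|_1>r+1$, so at least $r$ coordinates satisfy $|a_i|\ge1/m$. Except with probability $(1-\eta/2)^r\le\eta/2$, one of them receives uniform noise. In that case $X$ has conditional density at most $m/(2R)$. The interval has length at most $2m$, so its total probability is at most $\eta/2+m^2/R=\eta$. ∎

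The masks come from the next lemma, which is proved in Appendix A.

**Lemma 3.3.** *Let $n,q\ge1$ with $n+q\le d$, and put $\Gamma=32d^34^n$. There is a network $\Psi:\mathbb R^n\to\mathbb R^q$ of depth $1$ and width $O(d^4)$ such that:*

1. *for each $s\in\{0,1\}^n$, we have $\|\Psi(s)\|_\infty\le\Gamma$, and $\Psi$ is constant on the $\ell_\infty$ ball of radius $1/(4n)$ around $s$;*
2. *for all $w$, $b$ and $w'\ne0$, fewer than $2d$ points $s\in\{0,1\}^n$ satisfy $|w\cdot s+w'\cdot\Psi(s)+b|\le\|w'\|_1$.*

*Proof of Theorem 3.1.* **The data.** Draw $(v_{L+1},y)$ from the distribution of Lemma 3.2, with the inputs multiplied by $\epsilon$. Choose $r_{L+1}$ such that $\|v_{L+1}\|_\infty+1\le r_{L+1}$ on the support. For $j=L,\dots,1$, let $\Psi_j$ be given by Lemma 3.3 with $q=(L-j)n+m$, and define

$$E_{j,s}(v)=\big(s,\ v+r_{j+1}\Psi_j(s)\big),\qquad r_j=(\Gamma+1)r_{j+1}.$$

Draw $s_1,\dots,s_L$ independently and uniformly from $\{0,1\}^n$, and put $v_j=E_{j,s_j}(v_{j+1})$. The input is $x=v_1$. Let $C_j$ be the cube $[-r_j,r_j]^{\dim v_j}$. Each $E_{j,s}$ is affine and maps $C_{j+1}$ into $C_j$.

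**The REC.** Layer $j$ evaluates $\Psi_j$ on the first $n$ coordinates of $v_j$, and copies the other coordinates using $t=t_+-(-t)_+$. Thus $v_{j+1}$ is an affine function of the outputs of layer $j$.

An attack of budget $\epsilon/\eta=1/(4n)$ changes none of the values $\Psi_j(s_j)$, by induction on $j$ and property 1. Hence the $L$ layers recover $v_{L+1}$ plus the last $m$ coordinates of the perturbation. We use the linear classifiers of Lemma 3.2 as output neurons. The resulting REC has risk at most $\eta$ at budget $\epsilon/\eta$.

**The competitor.** Let $F$ have depth $L$ and width $W\le\eta2^n/(2dL)$. Reveal $s_1,\dots,s_L$ in order. Suppose that all neurons in layers before $j$, composed with $E_{1,s_1}\circ\dots\circ E_{j-1,s_{j-1}}$, are affine on $C_j$. Then each pre-activation in layer $j$ is affine on $C_j$, with coefficients that do not depend on $s_j$. Composing it with $E_{j,s}$ gives

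$$v\longmapsto \big[w\cdot s+r_{j+1}w'\cdot\Psi_j(s)+b\big]+w'\cdot v,\qquad v\in C_{j+1}.$$

If $w'=0$, this function is constant. Otherwise it can change sign only when the bracket has absolute value at most $r_{j+1}\|w'\|_1$. By property 2, this happens for fewer than $2d$ values of $s$. Therefore all of layer $j$ is affine on $C_{j+1}$, except with probability at most $2dW2^{-n}$.

By a union bound, $F\circ E_{1,s_1}\circ\dots\circ E_{L,s_L}$ is affine on $C_{L+1}$ with probability at least $1-\eta$. The $s_j$ are independent of $(v_{L+1},y)$. An attacker who perturbs only the last $m$ coordinates keeps $v_{L+1}$ inside $C_{L+1}$, and so faces an affine classifier. Lemma 3.2 gives a risk of at least $(1-\eta)^2/2\ge1/2-\eta$. ∎

**Remark 3.4** (The difficulty comes from robustness). Some member of the REC has clean risk at most $\eta$. Also, the expected matching penny gap of [4] equals $\mathbb E_{h\sim\mu}\mathcal R_\epsilon(h)-\mathcal R_\epsilon(\mathbf h_\mu)$, so here it is at least $1/2-2\eta$ for large $n$. The lower bound allows skip connections, with the same proof.

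**Remark 3.5** (Scale). For fixed $L$ and $\eta$, the width bound is $2^{\Omega(d)}$, and the diameter of the data is exponentially larger than $\epsilon$. Section 5 shows what it takes to remove this feature.

## 4 From Probabilistic to Deterministic Networks

The advantage in Theorem 3.1 disappears when the competitor gets one more layer. The proof combines Theorem 2.1 with the standard sparsification of votes by dual VC dimension [12].

**Theorem 4.1.** *Let $\mathbf h$ be a mixture over $\mathcal H^{\mathbb R}_L(W)$ on $\mathbb R^d$. For all $\rho$, $p$, $\epsilon$ and $\delta\in(0,1)$, there is a classifier $h$ of depth $L+1$ and width $O(\delta^{-2}dLW\log(2dLW))$ with $\mathcal R_\epsilon(h)\le\mathcal R_\epsilon(\mathbf h)+\delta$.*

*Proof.* Any $N$ halfspaces in $\mathbb R^d$ have at most $(N+1)^d$ membership patterns. Applying this layer by layer, $s$ given networks have at most $(sW+1)^{d(L+1)}$ joint prediction patterns as the input varies. The sets $\{h:h(x)=1\}$, indexed by $x$, therefore have VC dimension $V=O(dL\log(2dLW))$.

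By uniform convergence for VC classes, there are $M=O(V/\delta^2)$ networks $F_i$ such that $M^{-1}\sum_i\mathbb 1\{F_i>0\}$ is within $\delta/2$ of $\mathbf h$ on $\mathbb R^d$. By Theorem 2.1, for some integer $j$ the vote $\mathbb 1\{\sum_i\mathbb 1\{F_i>0\}>j\}$ has risk at most $\mathcal R_\epsilon(\mathbf h)+\delta/2$.

Consider the depth-$(L+1)$ classifiers

$$h_\lambda=\mathbb 1\Big\{\sum_i\big[(\lambda F_i)_+-(\lambda F_i-1)_+\big]>j+\tfrac12\Big\}.$$

Their positive regions are open, and increase to the positive region of the vote as $\lambda\to\infty$. A ball on which the vote is $0$ is labeled $0$ by every $h_\lambda$. By compactness, a ball on which the vote is $1$ is labeled $1$ by $h_\lambda$ for all large $\lambda$. Dominated convergence finishes the proof. ∎

## 5 Depths at Which Randomization Does Not Help

We now restrict to data in the unit cube and to bounded integer weights. In this section $L\ge1$ and $p\in[1,\infty)$ are fixed. Hidden constants may depend on $L$, $p$ and the fixed error parameters $\eta,\alpha$.

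**Definition 5.1** (Collapse). Depth *collapses at $L$* if there is $c$ such that, for all large $n$, every $g\in\mathcal N_{L+1}(n)$ is within $1/n$ on the unit cube of some network in $\mathcal N_L(2^{(\log n)^c})$.

This definition involves neither attackers nor randomness. Nevertheless, any function that witnesses its failure yields a task on which randomization has maximal advantage.

**Theorem 5.2.** *For every $\eta\in(0,1/4)$ there is an integer $C$ with the following property. Let $n\ge2$ and $n^C\le T\le2^n$. Suppose that $g\in\mathcal N_{L+1}(n)$ is not within $1/n$ on the unit cube of any network in $\mathcal N_L(T^{C\log n})$. Then a distribution on $[0,1]^d\times\{0,1\}$, with $d\le n^C$, $\eta$-separates a REC over $\mathcal H^{\mathbb Z}_L(n^C)$ from $\mathcal H^{\mathbb Z}_L(T)$ at some budget $\epsilon\in[1,n^C]$.*

The proof has two parts. From the last hidden layer of $g$, we extract two distributions that the *sign* of a small depth-$L$ network distinguishes almost perfectly, while the *mean* of a much larger one cannot distinguish them. We then show that a robust deterministic classifier on many independent samples would distinguish them in mean.

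We need three elementary facts, proved in Appendix B.

**Lemma 5.3.** *Let $S\ge2$ and $\delta\in(0,1)$, and consider networks of a fixed depth $L$ on $\mathbb R^k$.*

1. *On $[-S,S]^k$, every $F\in\mathcal N_L(S)$ has absolute value and Lipschitz constant at most $\mathrm{poly}(S)$. It is within $\delta$ there of $F'/q$, where $F'\in\mathcal N_L(\mathrm{poly}(S/\delta))$ has integer parameters and $q\le\mathrm{poly}(S/\delta)$ is a positive integer.*
2. *Every average of networks in $\mathcal N_L(S)$ is within $\delta$ on $[-S,S]^k$ of a network in $\mathcal N_L(\mathrm{poly}(S/\delta))$.*
3. *If $F\in\mathcal N_L(S)$ has integer parameters, $\zeta$ is uniform on $[0,a]^k$ and $0<\beta\le1$, then $\mathbb P(0<F(x+\zeta)<\beta)\le k(S+1)^L\beta/a$ for every $x$.*

### 5.1 From a Depth Separation to Indistinguishable Classes

The next lemma uses a minimax argument in the style of the hard-core lemma [13]. Its other ingredient is that a polynomial of logarithmic degree can be applied to a network without adding depth. This is a real-valued analogue of the merging of majority gates in [14].

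**Lemma 5.4.** *Fix $\alpha\in(0,1)$. Let $Q\ge n\ge2$, and let $g\in\mathcal N_{L+1}(n)$ have input dimension $k$. At least one of the following holds.*

*(a) On $[0,1]^k$, $g$ is within $1/n$ of a network in $\mathcal N_L(Q^{O(\log n)})$.*

*(b) There are distributions $\nu_0,\nu_1$ on $[0,1]^k$ such that*

$$|\mathbb E_{\nu_1}F-\mathbb E_{\nu_0}F|<1\qquad\text{for all }F\in\mathcal N_L(Q).\tag{1}$$

*Moreover, there are $f\in\mathcal H^{\mathbb Z}_L(\mathrm{poly}(n))$ and $\gamma=1/\mathrm{poly}(n)$ such that, for each $y$, with probability at least $1-4\alpha$ over $x\sim\nu_y$, we have $f=y$ on the $\ell_\infty$ ball of radius $\gamma$ around $x$.*

*Proof.* Write $g=b+\sum_{i\le n}a_i(F_i)_+$ with $F_i\in\mathcal N_L(n)$. Let $B=\mathrm{poly}(n)$ be an integer bounding all $|F_i|$ on the cube. Put $\kappa=1/(4n^3)$ and

$$\varphi_{ij}=\min\{1,(F_i/\kappa-j)_+\},\qquad 0\le j<B/\kappa.$$

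On the cube,

$$g=b+\kappa\sum_{i,j}a_i\varphi_{ij}.\tag{2}$$

For each point and each $i$, at most one of the $\varphi_{ij}$ lies outside $\{0,1\}$.

Write $\Delta u=\mathbb E_{\nu_1}u-\mathbb E_{\nu_0}u$. Pairs of distributions on the cube form a weakly compact convex set, and $\mathcal N_L(Q)$ is closed under negation. For each $\varphi=\varphi_{ij}$, the minimax theorem gives

$$\inf_{F\in\operatorname{conv}\mathcal N_L(Q)}\big[\max(\varphi-F)-\min(\varphi-F)\big]=\max_{\nu_0,\nu_1}\Big[\Delta\varphi-\sup_{F\in\mathcal N_L(Q)}|\Delta F|\Big].\tag{3}$$

**Case 1: the value (3) is at least $1-\alpha$ for some $i,j$.** Take a maximizing pair. Since $\Delta\varphi\le1$, we have $\sup|\Delta F|\le\alpha$, which gives (1). We also have $\mathbb E_{\nu_0}\varphi+\mathbb E_{\nu_1}(1-\varphi)\le\alpha$.

By Markov's inequality, $|\varphi-y|\le1/4$ with $\nu_y$-probability at least $1-4\alpha$. At such points, the depth-$L$ network $F_i-(j+\frac12)\kappa$ has the correct sign and absolute value at least $\kappa/4$. Apply Lemma 5.3(1) with error $\kappa/16$ to obtain $f$, and use the Lipschitz bound to choose $\gamma$. This proves (b).

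**Case 2: the value (3) is below $1-\alpha$ for all $i,j$.** Each $\varphi$ is then within $(1-\alpha)/2$ of $F+c$, for some $F\in\operatorname{conv}\mathcal N_L(Q)$ and $|c|\le\mathrm{poly}(Q)$. The function $G=F+c-\frac12$ satisfies

$$|G|\le1-\alpha/2,\qquad G\ge\alpha/2\ \text{ where }\varphi=1,\qquad G\le-\alpha/2\ \text{ where }\varphi=0.$$

By Lemma 5.3(2), $G$ is within $\alpha/8$ of a network in $\mathcal N_L(\mathrm{poly}(Q))$. The arguments of its last layer of ReLUs range over an interval of length $\mathrm{poly}(Q)$. Extend the ReLU from that interval to a $1$-Lipschitz periodic function, and approximate it by a trigonometric polynomial using Jackson's theorem. We obtain a function

$$\widetilde G=\sum_t c_t\cos u_t$$

within $\alpha/4$ of $G$. Each $u_t$ is affine in the outputs of layer $L-1$, or in the input if $L=1$. The number of terms and all coefficients are at most $\mathrm{poly}(Q)$.

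Let $P(t)=\mathbb P\big(\mathrm{Bin}(r,\frac{1+t}2)>r/2\big)$. This is a polynomial of degree at most $r$ whose coefficients have absolute sum at most $2^r$. Since $|\widetilde G|\le1$, the function $P(\widetilde G)$ takes values in $[0,1]$. By Hoeffding's inequality, some $r=O(\log n)$ makes it within $\kappa/B$ of $\varphi$ wherever $\varphi\in\{0,1\}$. Replacing every $\varphi_{ij}$ in (2) in this way changes $g$ by at most

$$\sum_i|a_i|\,\kappa\Big(1+\frac B\kappa\cdot\frac\kappa B\Big)\le2n^2\kappa=\frac1{2n}.$$

By the identity $2\cos u\cos v=\cos(u+v)+\cos(u-v)$, each $P(\widetilde G)$ is again a sum of cosines of affine functions of layer $L-1$. The number of terms, the coefficients and the ranges of the arguments are at most $Q^{O(r)}$. Replace each cosine by a piecewise linear interpolant with $Q^{O(r)}$ knots, chosen so that the total further error in (2) is at most $1/(2n)$. These interpolants form a single ReLU layer. Placing the networks for all $i,j$ side by side proves (a). ∎

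### 5.2 From Indistinguishable Classes to a Matching Penny Gap

The use of many blocks below parallels hardness amplification by gapped majority for polynomials [15]. Concentration of product measures was used to obtain adversarial examples in [16]. Here it forces a robust deterministic classifier to have exponentially small clean error, a constraint that a REC escapes.

*Proof of Theorem 5.2.* Apply Lemma 5.4 with $\alpha=\eta/8$ and $Q=T^{c_1}$, where the constant $c_1$ is fixed at the end of the proof and does not depend on $C$. For large $C$, alternative (a) is excluded. Take $\nu_0,\nu_1,f,\gamma$ from (b).

**The data.** Let $D=c_2n$ and $\tau=e^{-2D}$, for a large constant $c_2$ that also does not depend on $C$. Choose $m=\mathrm{poly}(n)$ such that

$$\epsilon:=2\big(2k\sqrt{mD}\big)^{1/p}\qquad\text{satisfies}\qquad\Big(\frac{\epsilon}{\eta\gamma}\Big)^p\le\frac{\eta m}2.$$

This is possible because $\epsilon^p$ grows as $\sqrt m$. Draw $y$ uniformly, and draw $x=(x_1,\dots,x_m)$ from $\nu_y^{\otimes m}$. For large $C$, both $d=km$ and $\epsilon$ are at most $n^C\le T$.

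**The REC.** Choose a block $i$ uniformly and predict $f(x_i)$. An attack of budget $\epsilon/\eta$ moves at most $\eta m/2$ blocks by more than $\gamma$ in $\ell_\infty$. By (b), the risk is at most $\eta/2+4\alpha=\eta$.

**The competitor.** Suppose that $h=\mathbb 1\{F>0\}\in\mathcal H^{\mathbb Z}_L(T)$ has $\mathcal R_\epsilon(h)<1/2-\eta$. Put $\beta=1/(2d^2(T+1)^L)$, and let $B'=\mathrm{poly}(T)$ bound $|F|$ on $[0,2]^d$. Since $d\le T\le2^n$, we can fix $c_2$ in advance so that $\tau\le\min\{\eta,\beta/(16B')\}$.

Let $A_y$ be the set of $x\in[0,1]^d$ whose whole $\epsilon$-ball is labeled $y$ by $h$. The risk assumption gives $\nu_y^{\otimes m}(A_y)>2\eta\ge\tau$ for both labels.

Let $Z(x)$ be the least number of blocks that must be changed to move $x$ into $A_y$. It is measurable because $A_y$ is $\sigma$-compact, and changing one block changes it by at most $1$. McDiarmid's inequality bounds each tail of $Z-\mathbb EZ$ at distance $t$ by $e^{-2t^2/m}$. The lower tail and $\mathbb P(Z=0)\ge\tau$ give $\mathbb EZ\le\sqrt{mD}$. The upper tail then gives $\mathbb P(Z>2\sqrt{mD})\le\tau$.

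Thus, with probability at least $1-\tau$, the point $x$ lies within $\ell_p$ distance $\epsilon/2$ of $A_y$. Since $\epsilon/2\ge1$, in that event $h=y$ on all of $x+[0,1/d]^d$.

Let $\zeta$ be uniform on $[0,1/d]^d$. In the event above, $\mathbb E_\zeta F(x+\zeta)\le0$ if $y=0$. If $y=1$, Lemma 5.3(3) gives $\mathbb E_\zeta F(x+\zeta)\ge\beta/2$. Hence

$$\mathbb E_{\nu_1^{\otimes m}}\mathbb E_\zeta F(x+\zeta)-\mathbb E_{\nu_0^{\otimes m}}\mathbb E_\zeta F(x+\zeta)\ \ge\ (1-\tau)\frac\beta2-2\tau B'\ \ge\ \frac\beta8.$$

Switch the blocks from $\nu_0$ to $\nu_1$ one at a time. Some switch increases the mean by at least $\beta/(8m)$, and this remains true for some fixed values of $\zeta$ and of the other blocks. Absorb those values into the first-layer biases, and multiply the output by $8m/\beta$.

The result is a network in $\mathcal N_L(\mathrm{poly}(T))$ whose means under $\nu_1$ and $\nu_0$ differ by at least $1$. For large $c_1$ it belongs to $\mathcal N_L(Q)$, contradicting (1). ∎

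### 5.3 A Characterization

**Theorem 5.5.** *Fix $L\ge1$ and $p\in[1,\infty)$. Exactly one of the following statements holds, and (A) holds if and only if depth collapses at $L$.*

*(A) **Randomization can always be removed.** There is $c$ such that the following holds for all large $n$. For every distribution on $[0,1]^d\times\{0,1\}$ with $d\le n$, every $\epsilon\in[0,n]$ and every mixture $\mathbf h$ over $\mathcal H^{\mathbb Z}_L(n)$, some $h\in\mathcal H^{\mathbb Z}_L(2^{(\log n)^c})$ satisfies*

$$\mathcal R_\epsilon(h)\le\mathcal R_{\epsilon+1/n}(\mathbf h)+1/n.$$

*(B) **Randomization has maximal advantage.** For every $c\ge1$ and $\eta\in(0,1/4)$, the following holds for infinitely many $n$. Some distribution on $[0,1]^d\times\{0,1\}$ with $d\le n$ $\eta$-separates a REC over $\mathcal H^{\mathbb Z}_L(n)$ from $\mathcal H^{\mathbb Z}_L(2^{(\log n)^c})$ at a budget $\epsilon\in[1,n]$.*

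*Proof.* The statements are incompatible, because $\epsilon+1/n\le\epsilon/\eta$ for $\epsilon\ge1$, and $\eta+1/n<1/2-\eta$ for large $n$.

Suppose depth does not collapse at $L$. Given $c$ and $\eta$, take $C$ from Theorem 5.2, and put $N=n^C$ and $T=2^{(\log N)^c}$. For large $n$ we have $N\le T\le2^n$ and $T^{C\log n}\le2^{(\log n)^{c+2}}$. Theorem 5.2 therefore applies for infinitely many $n$, and gives (B) with $N$ in place of $n$.

Suppose now that depth collapses at $L$. Put $\delta=1/(5n)$, and let $\zeta$ be uniform on $[0,1/(nd)]^d$. The classifier $\bar{\mathbf h}(x)=\mathbb E_\zeta\mathbf h(x+\zeta)$ satisfies $\mathcal R_\epsilon(\bar{\mathbf h})\le\mathcal R_{\epsilon+1/n}(\mathbf h)$.

Let $F$ be the random network of the mixture. By Lemma 5.3(3), for some $\beta=1/\mathrm{poly}(n)$, $\bar{\mathbf h}$ is within $\delta$ of

$$x\longmapsto\mathbb E_{F,\zeta}\min\{1,(F(x+\zeta)/\beta)_+\}.$$

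This is an average of networks in $\mathcal N_{L+1}(\mathrm{poly}(n))$. We approximate it on $[-n,n+1]^d$, which contains all attacked inputs, in three steps of error $\delta$ each:

1. Lemma 5.3(2) replaces the average by one network of depth $L+1$.
2. Collapse, after rescaling the domain, replaces that network by one of depth $L$.
3. Lemma 5.3(1) replaces the latter by $G=F'/q$, where $F'$ has integer parameters.

All sizes remain quasi-polynomial in $n$. The probabilistic classifier $\delta\sum_{0\le j<1/\delta}\mathbb 1\{G>j\delta\}$ is within $5\delta=1/n$ of $\bar{\mathbf h}$ on this box. By Theorem 2.1, one of the classifiers $\mathbb 1\{G>j\delta\}=\mathbb 1\{5nF'-jq>0\}$ has risk no larger. This proves (A). ∎

Which alternative holds? Consider Boolean threshold circuits with integer weights, whose size counts the inputs, the gates and the absolute values of all weights. These circuits define the class $\mathrm{TC}^0$.

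**Corollary 5.6.** *Statement (B) holds for $L=1$. It holds for every $L$, unless the depth hierarchy of quasi-polynomial-size threshold circuits collapses.*

*Proof.* Suppose depth collapses at $L$, and take a circuit of depth $L+2$ and size $s$. For integer $u$ we have $\mathbb 1\{u\ge1\}=u_+-(u-1)_+$. The circuit is therefore the sign of a network in $\mathcal N_{L+1}(\mathrm{poly}(s))$, with margin $1/2$ on Boolean inputs.

By collapse and Lemma 5.3(1), it is also the sign of an integer network of depth $L$ and quasi-polynomial size. Every pre-activation $u$ of that network is an integer bounded by a quasi-polynomial $B$, and $u_+=\sum_{j=1}^B\mathbb 1\{u\ge j\}$. This gives an equivalent circuit of depth $L+1$ and quasi-polynomial size. Repeating the argument on the top layers reduces any constant depth to $L+1$.

For $L=1$ this is impossible: inner product modulo 2 has polynomial-size circuits of depth 3, and needs exponential size at depth 2 [7]. ∎

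**Remark 5.7** (The hypothesis cannot be avoided). We do not prove (B) unconditionally for $L\ge2$. By Theorem 5.5, doing so is equivalent to separating depths $L+1$ and $L$ in the sense of Definition 5.1.

## 6 Conclusion and Future Work

For binary ReLU classifiers of every depth, randomization is worth one layer in the worst case. One more layer always replaces it, and exponential width may fail to. At polynomial scale, its usefulness at a given depth is equivalent to the usefulness of the next layer. Three questions remain.

**$\ell_\infty$ attacks at polynomial scale.** Theorem 3.1 covers $p=\infty$, but the concentration argument of Theorem 5.2 needs $p<\infty$.

**Isotropic Gaussian noise.** Our separations use random output neurons or random input blocks. We do not know whether Gaussian input noise can also be worth a layer against $\ell_2$ attacks.

**Training.** Our results concern representation. It would be useful to know whether adversarial training can find ensembles that gain the extra layer.

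## Appendix A: Proof of Lemma 3.3

For $I\subseteq\{1,\dots,n\}$, put $\chi_I(s)=(-1)^{\sum_{i\in I}s_i}$. By Hoeffding's inequality and a union bound, there are $J=O(nd^2)$ sets $I_1,\dots,I_J$ with

$$\Big|\frac1J\sum_{l}\chi_{I_l}(s)\Big|\le\frac1{4d}\qquad\text{for all }s\in\{0,1\}^n\setminus\{0\}.$$

This is a small-bias family in the sense of [17]. Take independent standard Gaussian vectors $g_l\in\mathbb R^q$, and set $\Phi(s)=J^{-1/2}\sum_l\chi_{I_l}(s)g_l$.

Fix $2d$ distinct points $s^1,\dots,s^{2d}$; if there are not that many, property 2 is trivial. Form the matrix with rows $(1,s^i,\Phi(s^i))$. Its last $q$ columns are independent Gaussian vectors. Their covariance has unit diagonal and off-diagonal entries of absolute value at most $1/(4d)$, so its eigenvalues are at least $1/2$.

Choose one of these columns and condition on the others. The other columns span a space of dimension at most $n+q\le d$. Project the chosen column onto a $d$-dimensional subspace orthogonal to that span. The projection has density at most $\pi^{-d/2}\le1$. The column is therefore within distance $t$ of the span with probability at most $(2t)^d$.

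Put $t=4^{-n}/16$. There are at most $4^{nd}$ choices of points and $q$ choices of column, so the total failure probability is at most $q8^{-d}<1/2$. A Gaussian tail bound also gives $\max_s\|\Phi(s)\|_\infty\le2d$, except with probability at most $2d\,2^de^{-2d^2}<1/2$. Fix an outcome with both properties.

Given $w'\ne0$, choose a coordinate with $|w'_j|\ge\|w'\|_1/q$. For any $2d$ distinct points, the vector $(w\cdot s^i+w'\cdot\Phi(s^i)+b)_i$ has Euclidean norm greater than $t|w'_j|$. One of its entries thus has absolute value greater than

$$\frac{t\|w'\|_1}{q\sqrt{2d}}\ge\frac{t\|w'\|_1}{d^2}.$$

Hence $\Psi=(d^2/t)\Phi$ satisfies property 2, and $\|\Psi(s)\|_\infty\le\Gamma$.

Finally, extend $\chi_I$ to $\mathbb R^n$ as $\psi(\sum_{i\in I}s_i)$, where $\psi$ is continuous, piecewise linear, and equal to $(-1)^j$ on $[j-\frac14,j+\frac14]$ for $0\le j\le n$. This takes $2n$ ReLUs per set. The width is $2nJ=O(d^4)$, and $\Psi$ is constant on the required balls. ∎

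## Appendix B: Proof of Lemma 5.3

**(1)** By induction on the layers, all activations are bounded by $\mathrm{poly}(S)$. So are their Lipschitz constants with respect to the input and to the parameters. Rounding the parameters to multiples of $1/q_0$, for an integer $q_0=\mathrm{poly}(S/\delta)$, therefore changes $F$ by at most $\delta$. Multiply all weights by $q_0$, and the biases of layer $j$ by $q_0^j$. The new network has integer parameters and computes $q_0^{L+1}$ times the rounded one.

**(2)** Take a grid of mesh $\delta/\mathrm{poly}(S)$ in $[-S,S]^k$. The logarithm of its size is at most $\mathrm{poly}(S/\delta)$. By Hoeffding's inequality and a union bound, the mean of $\mathrm{poly}(S/\delta)$ independently sampled networks is within $\delta/2$ of the given average on the grid, with positive probability. The Lipschitz bound extends this to error $\delta$ on the whole box. The sample mean is a single network of the same depth.

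**(3)** Near almost every point, $F$ agrees with an affine function with integer coefficients. If $0<F<\beta\le1$ at such a point, that function is not constant, so $|\partial_iF|\ge1$ for some $i$.

On a line parallel to the $i$th axis, $F$ has at most $(S+1)^L$ affine pieces. On a piece whose slope has absolute value at least $1$, the set $\{0<F<\beta\}$ has length at most $\beta$. Integrating over the other coordinates and summing over $i$ gives the bound. ∎
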